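# Tighter Decomposition Bounds for Marginal MAP by Reusing Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The decomposition bound of Ping, Liu and Ihler for marginal MAP and other power sum tasks rests on Hölder's inequality, which divides the weight of each variable among its factors once. We prove a stronger inequality, in which the weight is divided anew each time a variable is conditioned on. The new bound covers the same models and tasks, has one term per factor, and contains the Hölder and tree-reweighted bounds as special cases. For partition functions of pairwise models with positive, non-separable factors, it is strictly tighter than every tree-reweighted bound that has a fractional edge weight. With couplings of size $\beta\to0$ on a graph of girth $g$, its error is $O(\beta^g)$. The error of the best tree-reweighted bound is $\Omega(\beta^2)$, and for $g\ge5$ that of the reverse Sidorenko inequality is $\Omega(\beta^4)$. The order $\beta^g$ is optimal among convex, label-invariant decomposition bounds.

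## 1 Introduction

A marginal MAP query sums some variables out of a graphical model and maximizes over the others. Exact answers are usually out of reach, so search and learning methods rely on upper bounds. The cheapest bounds are fully decomposed: they add up one small term per factor, and are tightened by shifting cost between terms.

Ping, Liu and Ihler [17] gave such a bound for all power sum tasks, called generalized dual decomposition (GDD). GDD ignores how strong the factors are. A variable in many weak factors must split its weight among them just as if they were hard constraints, which causes an error already at second order in the couplings.

We remove this restriction and obtain a bound with five properties.

1. *General*: it holds for arbitrary cliques and power sums, and Theorem 4.1 of [17] is a special case.
2. *Any-time*: it is convex in the cost shifts and valid for all of them. For the weights we construct, its terms have a closed form.
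3. *Strictly tighter*: it improves on tree-reweighting with fractional weights at every finite coupling strength.
4. *Accurate*: for weak couplings, its error per variable decays exponentially with the girth.
5. *Asymptotically optimal*: on weakly coupled zero-field Ising models, no convex, label-invariant decomposition bound has a smaller leading error term.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 presents the bound, and Section 5 shows how to evaluate it and choose its weights. Section 6 works out a marginal MAP example, and Section 7 concludes. Proofs are in the supplement.

## 2 Background

The variables $x_1,\dots,x_n$ have finite domains and are numbered in elimination order. The model is
$$\theta(x)=\sum_i\theta_i(x_i)+\sum_{\alpha\in\mathcal F}\theta_\alpha(x_\alpha),\qquad |\alpha|\ge2,$$
with real-valued factors. It is *pairwise* if $\mathcal F$ is the edge set of a graph $G$.

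The power sum with weight $\tau_i>0$ sends $f$ to $(\sum_{x_i}f^{1/\tau_i})^{\tau_i}$, and weight $0$ means $\max_{x_i}f$. Let $\Phi_\tau(\theta)$ be the logarithm of the result of applying these operators to $\exp\theta$, starting with $x_1$. Sum-inference is the case $\tau\equiv1$, where we write $\Phi$. Marginal MAP has $\tau=1$ on an initial segment $A$ and $\tau=0$ on its complement $B$. Applying the Gibbs variational principle to each variable gives [13, 17]
$$\Phi_\tau(\theta)=\max_p\Big\{\langle\theta,p\rangle+\sum_i\tau_iH_p(x_i\mid x_{>i})\Big\},\tag{1}$$
where $p$ ranges over joint distributions. We write $H$ for entropy and $I$ for mutual information.

*Split weights* are non-negative numbers with $w_i+\sum_{\alpha\ni i}w_i^\alpha=\tau_i$. Theorem 4.1 of [17] states that
$$\Phi_\tau(\theta)\le\sum_i\Phi_{w_i}(\theta_i)+\sum_\alpha\Phi_{w^\alpha}(\theta_\alpha).\tag{2}$$

The *strength* of a factor is
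$$J_\alpha=\tfrac14\max\big|\theta_\alpha(x_i,y)-\theta_\alpha(x_i',y)-\theta_\alpha(x_i,y')+\theta_\alpha(x_i',y')\big|,$$
with the maximum over $i\in\alpha$, states $x_i,x_i'$, and configurations $y,y'$ of $\alpha\setminus i$. Adding single-variable functions leaves it unchanged. An Ising factor $Jx_ux_v$ on $\{\pm1\}^2$ has strength $|J|$.

## 3 Related Work

Inequality (2) is a mixed-norm relative of Finner's inequality [6]. Once optimized, it matches weighted mini-bucket on the same cliques [13, 17]. On pairwise models it is closely tied to the tree-reweighted (TRW) bounds for summation [22] and marginal MAP [14]. Later work extends GDD to lifted models [7] and influence diagrams [11], or learns cost shifts for MAP [21].

The strongest refinement we know with one term per general factor is the reverse Sidorenko inequality of Sah, Sawhney, Stoner and Zhao [19, Theorem 1.12]. For a triangle-free graph with degrees $d_u\ge1$, and node factors distributed among the edges in any way, it states
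$$\Phi\le\sum_{uv}\frac1{d_ud_v}\log\sum_{x_u^1,\dots,x_u^{d_v}}\ \sum_{x_v^1,\dots,x_v^{d_u}}\exp\sum_{k,l}\theta_{uv}(x_u^k,x_v^l).\tag{3}$$
Their proof conditions on one vertex and reduces the rest to local inequalities. We borrow this outline. Conditioning also underlies lower bounds by clamping [25] and upper bounds from convex hierarchies [18]. Recent entropy arguments give Bethe-type upper bounds for permanents [4] and hypergraph independent sets [10]. Better-than-Hölder estimates for integrals over graphs are studied in [9].

A second line of work uses factor strengths to prove uniqueness, convergence or convexity for the Bethe approximation [8, 12, 16, 24]. From it we take the strength $J_\alpha$, the use of non-backtracking walks, and the idea of splitting curvature among factors. Our Lemma A.2 is a weighted, multi-state relative of the edgewise test in [12], and it passes from correlations to entropy in the manner of [1]. Convexity alone, however, does not give an upper bound [15]. On a ferromagnetic Ising cycle, the Bethe free energy is convex and underestimates $\Phi$. Our contribution is a condition under which weights beyond the TRW range do give a bound.

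## 4 Fully Decomposed Bound with Reused Weights

We give each clique a second set of weights $\rho_i^\alpha\ge0$. With $\mathrm{pa}_i^\alpha=\{j\in\alpha:j>i\}$, its local term is
$$\Lambda_\alpha(\theta_\alpha)=\max_{b}\Big\{\langle\theta_\alpha,b\rangle+\sum_{i\in\alpha}\big[w_i^\alpha H_b(x_i)-\rho_i^\alpha I_b(x_i;x_{\mathrm{pa}_i^\alpha})\big]\Big\},\tag{4}$$
where $b$ ranges over distributions of $x_\alpha$. By (1), $\rho^\alpha=w^\alpha$ gives the power sum in (2). Increasing $\rho^\alpha$ can only lower the term. The entry of $\rho^\alpha$ at the last variable is irrelevant. When the others are equal, as they always are on an edge, we call their value $\rho_\alpha$.

To see how large $\rho$ can be, we condition on the variables one at a time. At *stage* $t$, conditioning on $x_t$ lowers the entropy of each earlier variable $x_i$, and every clique containing $i$ claims a share of this decrease. We call that share its charge.

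Let $S=\{i\in\alpha:i<t\}$, and let $S^-$ be $S$ without its last element. A vector $(c_i)_{i\in S}$ is a *valid charge* for $\alpha$ at stage $t$ in any of three cases.

- **(C0)** $t\in\alpha$, and $c_i=\rho_i^\alpha$ on $S$.
- **(C1)** $t\notin\alpha$, $c_i=\rho_i^\alpha$ on $S^-$, and $c_i=0$ on $S\setminus S^-$.
- **(C2)** $t\notin\alpha$, $|S|\ge2$, the $\rho_i^\alpha$ have a common value $\rho>0$ on $S^-$, $0\le c_i\le\rho$, and
$$\sum_{i\in S}\frac{\kappa(\rho-c_i)}{c_i+\kappa(\rho-c_i)}\le1\quad\text{for some }\kappa\in(0,1]\text{ with }\kappa\ge\tanh(J_\alpha/\rho).\tag{5}$$

For an edge $uv$, (5) reads $c_uc_v\ge\kappa^2(\rho-c_u)(\rho-c_v)$. A weak factor therefore needs its full weight only at the stages of its own variables.

**Theorem 4.1.** *Let $\tau\ge0$, let $w$ be split weights, and let $\rho\ge0$. Give each clique $\alpha$ a valid charge $c^\alpha(t)$ at each stage $t\le n$, with one permitted exception: a clique may be declared closed, in which case $c^\alpha(t)=w^\alpha$ for all $t>\max\alpha$. If*
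$$\sum_{\alpha\ni i}c_i^\alpha(t)\le\tau_i\tag{6}$$
*for all $i<t\le n$, then*
$$\Phi_\tau(\theta)\le\sum_i\Phi_{w_i}(\theta_i)+\sum_\alpha\Lambda_\alpha(\theta_\alpha).\tag{7}$$

The proof is in Supplement B. The theorem also covers factors with zero probabilities, for which we set $J_\alpha=\infty$.

Taking $\rho=w$ with (C0) and (C1) recovers (2). Closing the cliques improves on it without using the strengths at all.

**Corollary 4.2.** *For any pairwise model, any $\tau$ and any split weights, (7) holds with*
$$\rho_{uv}=w_u+\sum_{v'\ge v}w_u^{uv'}\qquad(u<v).$$
*Each term of (7) is then at most the corresponding term of (2). The term of $uv$ is strictly smaller if $0<J_{uv}<\infty$, $w_v^{uv}>0$ and $\rho_{uv}>w_u^{uv}>0$.*

### 4.1 Adding Cost Shifts

Shifting single-variable costs $\delta_i^\alpha(x_i)$ changes neither the model nor the strengths. Hence, for every $\delta$,
$$\Phi_\tau(\theta)\le L(\delta):=\sum_i\Phi_{w_i}\Big(\theta_i+\sum_{\alpha\ni i}\delta_i^\alpha\Big)+\sum_\alpha\Lambda_\alpha\Big(\theta_\alpha-\sum_{i\in\alpha}\delta_i^\alpha\Big).\tag{8}$$
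Each term is a maximum of affine functions of $\delta$, so $L$ is convex.

For a closed clique, (4) can be a non-concave problem. We avoid this from now on by adding a stage $n+1$, which belongs to no clique. Call $\rho$ *admissible* if there are valid charges, with no clique closed, that satisfy (6) for all $i<t\le n+1$. We then use the split weights $w^\alpha=c^\alpha(n+1)$ and $w_i=\tau_i-\sum_{\alpha\ni i} w_i^\alpha$.

### 4.2 Dual Form and Comparison with Earlier Bounds

Let $\mathbb L$ be the set of node and clique beliefs that agree on single-variable marginals. Define
$$F_\rho(b)=\langle\theta,b\rangle+\sum_i\tau_iH(b_i)-\sum_\alpha\sum_{i\in\alpha}\rho_i^\alpha I_{b_\alpha}(x_i;x_{\mathrm{pa}_i^\alpha}),\qquad U(\rho)=\max_{b\in\mathbb L}F_\rho(b).$$

For pairwise marginal MAP, let $G/B$ be $G$ with the max nodes merged into one, so that $G/B=G$ for sum-inference. *Forest weights* are the edge appearance probabilities of a random forest of $G/B$, with weight zero on edges inside $B$.

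**Theorem 4.3.** *If $\rho$ is admissible, then $\Phi_\tau(\theta)\le\inf_\delta L(\delta)=U(\rho)$. The clique weights of any split are admissible, and so are all forest weights.*

The proof is in Supplement C. For split weights, $U(\rho)$ is the GDD bound with optimal shifts [17, Theorem 4.2]. For forest weights, it is the TRW bound. In pairwise marginal MAP the second family contains the first: let each sum node $u$ choose at most one later neighbor $v$, with probability $w_u^{uv}$.

The admissible weights reach beyond both families, however strong the couplings are. For sum-inference the elimination order is free, and we have the following.

**Theorem 4.4.** *Consider sum-inference in a pairwise model. Let $\rho$ be any forest weights, and let $e$ be an edge with $J_e>0$ and $0<\rho_e<1$. For a suitable elimination order and some $\varepsilon>0$, the weights $\rho+\varepsilon\mathbf 1_e$ are admissible and $U(\rho+\varepsilon\mathbf 1_e)<U(\rho)$.*

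The proof is in Supplement D. In particular, if all $J_e>0$, the fully optimized TRW bound can be strictly improved unless its optimal weights are those of a single forest.

As an illustration, take the zero-field Ising triangle with couplings $J>0$, and put $\kappa=\tanh J$. The weights $\rho_{12}=1$ and $\rho_{13}=\rho_{23}=1/(1+\kappa)$ are admissible, because edge $12$ may charge $\kappa/(1+\kappa)$ to each endpoint at stages 3 and 4. They sum to more than 2, the size of a spanning tree. At $J=1/2$ the error is $0.0026$, against $0.0621$ for the best TRW bound.

## 5 Evaluating and Tightening the Bound

### 5.1 Closed Form and Moment Matching

Let $\rho$ be admissible. If $w^\alpha$ is a charge of type (C1), then $\Lambda_\alpha$ is an ordinary power sum. For type (C2), a change of variables removes the maximization in (4).

**Theorem 5.1.** *(a) Let $w^\alpha$ be of type (C2). For any functions $\lambda_i^\alpha(x_i)$, define a distribution $\mu_\alpha$ and shifts $\delta^\alpha$ by*
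$$\mu_\alpha=\frac1{Z_\alpha}\exp\Big[\Big(\theta_\alpha-\sum_i\lambda_i^\alpha\Big)\Big/\rho_\alpha\Big],\qquad \delta_i^\alpha=\lambda_i^\alpha+(\rho_\alpha-w_i^\alpha)\log\mu_\alpha(x_i).$$
*Then $\Lambda_\alpha(\theta_\alpha-\sum_i\delta_i^\alpha)=\rho_\alpha\log Z_\alpha$, with maximizer $\mu_\alpha$. If $w^\alpha$ is positive and (5) is strict, every $\delta^\alpha$ arises in this way.*

*(b) If the terms of (8) have maximizers that agree on single-variable marginals, then $L(\delta)=U(\rho)$.*

The proof is in Supplement E. As in GDD, any setting of the parameters yields a valid bound after one parallel pass over the factor tables.

### 5.2 Weights from Walks

We now take $\tau\equiv1$ and scalar weights $0<\rho_\alpha\le1$. A *walk at stage $t$* is a sequence $i_0,\alpha_1,i_1,\dots,\alpha_\ell,i_\ell$, with $\ell\ge0$, of variables below $t$ and cliques not containing $t$. We require $i_{s-1}$ and $i_s$ to be distinct members of $\alpha_s$, and $\alpha_s\ne\alpha_{s+1}$.

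Choose numbers $\kappa_\alpha\in(0,1]$ such that $\prod_s\kappa_{\alpha_s}$ has a finite sum over all walks. For sources $h_i^t\ge0$, put
$$M_i^t=\sum_{\text{walks at stage }t\text{ ending at }i}h^t_{i_0}\prod_s\kappa_{\alpha_s}.$$

**Proposition 5.2.** *Suppose $\kappa_\alpha\ge\tanh(J_\alpha/\rho_\alpha)$ for all $\alpha$. Suppose also that whenever $i<t$ share a clique, $h_i^t>0$ and $\sum_{\alpha\ni i,t}\rho_\alpha\le h_i^t/M_i^t$. Then $\rho$ is admissible.*

The proof is in Supplement E. An edge may thus be weighted by the ratio of its direct influence to the total influence along all walks.

### 5.3 Accuracy

**Theorem 5.3.** *Consider sum-inference with cliques of size at most $r$ and strength at most $J>0$. Suppose each variable lies in at most $\Delta\ge2$ cliques, and each cycle of the factor graph contains at least $g\ge3$ cliques.*

*(a) There is a constant $C_r$, depending only on $r$, such that if $C_r\Delta J\le1$, then an explicit constant weight $\rho$ is admissible and*
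$$0\le U(\rho)-\Phi\le n\,(C_r\Delta J)^g.$$

*(b) If $r=2$ and $(\Delta-1)\tanh J<1$, then an explicit constant weight $\rho$ is admissible and $0\le U(\rho)-\Phi\le Cn\gamma^g$, where $C$ and $\gamma<1$ depend only on $\Delta$ and $J$.*

The proof is in Supplement F. Neither estimate depends on the node factors or the domain sizes. The range in (b) extends up to the uniqueness threshold of the Ising model on the $\Delta$-regular tree.

The theorem gives a certificate for marginal MAP. Suppose each clique meeting $B$ has at most one sum variable, as in any pairwise model. Give these cliques weight zero, and weight the cliques inside $A$ by the theorem. These weights are admissible, since the charges of stage $|A|+1$ can be reused at all later stages. If a maximizer of $F_\rho$ is concentrated on one assignment $\hat x_B$, then $U(\rho)$ equals the bound for the model clamped at $\hat x_B$. Both the bound and the value of $\hat x_B$ are then within the stated error of the optimum, whatever the strength of the factors meeting $B$.

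**Theorem 5.4.** *Fix a pairwise model on a connected graph of girth $g<\infty$, with all $J_e>0$. Multiply its edge factors by $\beta$, and consider sum-inference as $\beta\to0^+$. By Theorem 5.3, our bound has error $O(\beta^g)$.*

*(a) The best GDD or TRW bound has error $\Omega(\beta^2)$.*

*(b) If $g\ge5$, the bound (3) has error $\Omega(\beta^4)$, even with the best distribution of node factors.*

*(c) For a zero-field Ising model, let $\Phi^+$ be the log partition function with all couplings replaced by their absolute values. There are admissible weights with*
$$U(\rho)=\Phi^++O(\beta^{g+1}).$$
*If $g\ge4$ and the graph is not complete bipartite, the bound (3) is at least $\Phi^++\Omega(\beta^4)$.*

The proof is in Supplement G.

Part (c) is optimal in the following sense. Take any valid bound that adds node and edge terms, each convex in its factor and unchanged when the states of a variable are relabelled. By convexity and spin-flip symmetry, constant cost shifts are optimal for it. Its value therefore does not depend on the signs of the couplings, and so is at least $\Phi^+$. Our bound meets this limit through order $\beta^g$. If some shortest cycle has an odd number of negative couplings, then $\Phi^+-\Phi=\Theta(\beta^g)$ by (14) below. Thus no such bound improves the exponent in Theorem 5.3(a).

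## 6 A Marginal MAP Example

The hidden chain is the standard example of a tree on which marginal MAP is hard [14]. We use an instance that can be solved exactly. It has sum variables $x_i=\pm1$ and max variables $y_i=\pm1$ for $1\le i\le m$, with
$$\theta=J\sum_{i<m}x_ix_{i+1}+K\sum_ix_iy_i,\qquad J,K>0.$$

**Our bound.** Put $\kappa=\tanh J$. Give the chain edges weight $1$ and the other edges weight $e^{-2J}=(1-\kappa)/(1+\kappa)$. Use (C0) and (C1), except that after stage $m$ each chain edge charges $\kappa/(1+\kappa)$ to both endpoints. Then (6) holds. By (10) in Supplement C, the bound divided by $m$ tends to
$$\log(2\cosh J)+e^{-2J}\log\cosh(Ke^{2J}).$$

**Earlier bounds.** Forest weights sum to at most $m$. The function $\rho\log\cosh(J/\rho)$ is subadditive in $(J,\rho)$ and decreasing in $\rho$. By (10), the GDD and TRW bounds therefore have limit at least $\log(2\cosh(J+K))$. The weights $J/(J+K)$ and $K/(J+K)$ attain it.

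**Exact value.** The sum over $x$ is a polynomial in $y$ with non-negative coefficients, so $y\equiv1$ is optimal. The transfer matrix gives the limit
$$\log\Big(e^J\cosh K+\sqrt{e^{2J}\sinh^2K+e^{-2J}}\Big)=\log(2\cosh J)+\tfrac12e^{2J}K^2+O(K^4).$$

For every fixed $J$, the error per site thus drops from $\Theta(K)$ to $O(K^4)$. A weight larger than $e^{-2J}$ would put our expression below the exact value for small $K$, so the admissibility condition is sharp here. The formulas give the following values per site.

| $J$ | $K$ | Exact value | Error of best GDD/TRW | Error of our bound |
|---|---|---|---|---|
| 0.5 | 0.1 | 0.8266 | 0.0367 | 0.0001 |
| 1.0 | 0.1 | 1.1599 | 0.0452 | 0.0010 |
| 0.5 | 0.5 | 1.0684 | 0.0585 | 0.0133 |

## 7 Conclusion

Dividing weights separately at each conditioning stage strengthens the Hölder decomposition while keeping it local and convex in the cost shifts. The resulting bound goes beyond tree-reweighting and has the optimal order of accuracy at weak coupling.

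Our comparisons concern bounds with one term per factor, not larger clusters or semidefinite relaxations. The improvement over (3) is proved for weak couplings. It cannot hold for all models, since (3) is exact on complete bipartite graphs with identical factors. We have not run benchmark experiments, and we leave open how to optimize efficiently over all admissible weights.

# Supplement

## A Two Local Lemmas

Let $S$ be an initial segment of $\alpha$, and let $y$ be an assignment to $\alpha\setminus S$. For distributions $q=(q_i)_{i\in S}$, define
$$G_{\alpha,S}(q;y)=\max_b\Big\{\mathbb E_b\,\theta_\alpha(x_S,y)-\sum_{i\in S}\rho_i^\alpha I_b(x_i;x_{S\cap\mathrm{pa}_i^\alpha})\Big\},$$
where $b$ ranges over distributions of $x_S$ with marginals $q$. This is continuous in $q$, because a small change in the marginals can be realized by a small change in $b$.

If the weights on $S^-$ all equal $\rho>0$, the subtracted sum is $\rho[\sum_iH(q_i)-H(b)]$. For positive $q$, standard exponential family theory [23, Chapter 3] then shows that the maximizer is unique, smooth in $q$, and of the form
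$$b(x_S)\propto\exp\Big[\theta_\alpha(x_S,y)/\rho+\sum_{i\in S}\lambda_i(x_i)\Big].\tag{9}$$

The first lemma is a form of the classical contraction estimate for positive matrices [2].

**Lemma A.1.** *Under (9), functions of two different variables have correlation at most $\tanh(J_\alpha/\rho)$ in absolute value. Moreover, $|\log(b/\prod_ib_i)|\le4|S|J_\alpha/\rho$.*

*Proof.* If $J_\alpha=0$, then $b$ is a product. Otherwise fix $i$, and put $z=x_{S\setminus i}$ and $R=\exp(4J_\alpha/\rho)$. For any $z,z'$, the ratio $\varphi(x_i)=b(x_i|z)/b(x_i|z')$ takes values in an interval $[l,Rl]$ and has mean 1 under $b(\cdot|z')$. By convexity, the total variation distance between these two conditionals is
$$\mathbb E(\varphi-1)_+\le\frac{(Rl-1)(1-l)}{(R-1)l}\le\frac{\sqrt R-1}{\sqrt R+1}=\tanh(J_\alpha/\rho).$$
The same holds with $x_i$ and $z$ exchanged. Both conditional expectation operators therefore contract oscillation (maximum minus minimum) by this factor. The squared maximal correlation of $x_i$ and $z$ is an eigenvalue of their composition with a non-constant eigenfunction. This proves the first claim.

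Also $R^{-1}\le\varphi\le R$. The conditional of $x_i$ given any subset of the other variables is a mixture of the $b(\cdot|z)$, so it is within a factor $R$ of $b_i$. The chain rule gives the second claim. ∎

**Lemma A.2.** *If $c$ satisfies (C1) or (C2), then $G_{\alpha,S}(q;y)+\sum_{i\in S}c_iH(q_i)$ is concave in $q$.*

*Proof.* Under (C1), the function is the maximum of $\mathbb E_b\theta_\alpha+\sum_{i\in S^-}\rho_i^\alpha H_b(x_i|x_{S\cap\mathrm{pa}_i^\alpha})$ over $b$ with marginals $q$. This objective is concave in $b$ and the constraint is linear, which proves the claim.

Under (C2), put $a_i=1-c_i/\rho\in[0,1]$. The function is $W(q)-\rho\sum_ia_iH(q_i)$, where $W(q)$ is the maximum of $\mathbb E_b\theta_\alpha+\rho H(b)$ over $b$ with marginals $q$. By continuity it suffices to treat positive $q$.

Consider the line $q_i^s=q_i(1+sf_i)$, where $\mathbb E_{q_i}f_i=0$, and put $\sigma_i^2=\mathbb E_{q_i}f_i^2$. Let $b^s$ be the maximizer and $\psi=\partial_s\log b^s$. We evaluate all derivatives at $s=0$. Differentiating the marginal constraints gives $\mathbb E_b[\psi|x_i]=f_i$. Moreover,
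$$\partial_s^2H(q_i^s)=-\sigma_i^2,\qquad \partial_s^2W(q^s)=\langle\theta_\alpha-\rho\log b,\ \partial_s^2b^s\rangle-\rho\,\mathbb E\psi^2=-\rho\,\mathbb E\psi^2.$$
The inner product vanishes because $\theta_\alpha-\rho\log b$ is a sum of single-variable functions, by (9), while $\partial_s^2b^s$ has zero marginals. It remains to show that $\mathbb E\psi^2\ge\sum_ia_i\sigma_i^2$.

Put $h=\sum_ia_if_i$ and $d_i=1-a_i+\kappa a_i>0$. Condition (5) says $\sum_i\kappa a_i/d_i\le1$, so Cauchy–Schwarz gives $\kappa(\sum_i a_i\sigma_i)^2\le\sum_i a_id_i\sigma_i^2$. By Lemma A.1,
$$\mathbb Eh^2\le(1-\kappa)\sum_ia_i^2\sigma_i^2+\kappa\Big(\sum_ia_i\sigma_i\Big)^2\le\sum_ia_i\sigma_i^2.$$
Since $\mathbb E\psi h=\sum_i a_i\sigma_i^2$, we conclude that $\mathbb E\psi^2\ge2\mathbb E\psi h-\mathbb Eh^2\ge\sum_ia_i\sigma_i^2$. ∎

## B Proofs of Theorem 4.1 and Corollary 4.2

Let $p$ attain (1). Expectations and information quantities without a subscript refer to $p$. For $0\le t\le n$ and $i\le t$, let $q_i^t=p(x_i|x_{>t})$. Define the random variable
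$$Y_\alpha^t=G_{\alpha,\,\alpha\cap[1,t]}\big(q^t;\,x_{\alpha\cap(t,n]}\big).$$
If $\alpha$ is closed and $t\ge\max\alpha$, set instead $Y_\alpha^t=\Lambda_\alpha(\theta_\alpha)-\sum_{i\in\alpha}w_i^\alpha H(q_i^t)$. By (4), this replacement can only increase $Y_\alpha^t$. Put
$$\Psi_t=\sum_i\mathbb E\theta_i+\sum_\alpha\mathbb EY_\alpha^t+\sum_{i\le t}\tau_iH(x_i|x_{>t})+\sum_{i>t}\tau_iH(x_i|x_{>i}).$$

Then $\Psi_0=\Phi_\tau(\theta)$. Since $Y_\alpha^n\le\Lambda_\alpha(\theta_\alpha)-\sum_iw_i^\alpha H(x_i)$, we also have
$$\Psi_n\le\sum_i\big[\mathbb E\theta_i+w_iH(x_i)\big]+\sum_\alpha\Lambda_\alpha(\theta_\alpha),$$
which is at most the right side of (7). It suffices to prove $\Psi_{t-1}\le\Psi_t$.

Write $I_{it}=I(x_i;x_t|x_{>t})\ge0$. From $t-1$ to $t$, the two entropy sums together increase by $\sum_{i<t}\tau_iI_{it}$. By (6), we only need to show that each clique satisfies
$$\mathbb EY_\alpha^{t-1}\le\mathbb EY_\alpha^t+\sum_{i\in S}c_i^\alpha(t)\,I_{it},\qquad S=\{i\in\alpha:i<t\}.$$
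Condition on $x_{>t}$.

*Case $t\notin\alpha$.* Here $Y_\alpha^{t-1}$ and $Y_\alpha^t$ are the values of one function at $q^{t-1}$ and $q^t$. Adding $\sum_{i\in S} c_i^\alpha(t)H(q_i)$ makes this function concave. This follows from Lemma A.2, except for a closed clique with $t>\max\alpha$, where the sum is constant. For $i\in S$, $q_i^t$ is the average of $q_i^{t-1}$ over $x_t$. Jensen's inequality gives the claim, because $\mathbb EH(q_i^t)-\mathbb EH(q_i^{t-1})=I_{it}$.

*Case $t\in\alpha$.* For each $x_t$ of positive probability, let $b(x_S|x_t)$ attain $Y_\alpha^{t-1}$. The distribution $b=q_t^t(x_t)\,b(x_S|x_t)$ has marginals $q^t$, so it is feasible for $G_{\alpha,S\cup t}$. Each pair $(x_i,x_t)$ has the same law under $b$ as under $p(\cdot|x_{>t})$, so $I_b(x_i;x_t)$ averages to $I_{it}$. The chain rule gives
$$I_b(x_i;x_{S\cap\mathrm{pa}_i^\alpha}\mid x_t)=I_b(x_i;x_{S\cap\mathrm{pa}_i^\alpha},x_t)-I_b(x_i;x_t).$$
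Hence the average of $Y_\alpha^{t-1}$ over $x_t$ is at most $Y_\alpha^t+\sum_{i\in S}\rho_i^\alpha I_b(x_i;x_t)$. Averaging over $x_{>t}$ gives the claim, by (C0).

If some factors take the value $-\infty$, truncate them at $-N$. Their charges remain valid, since they use $\kappa=1$ in (5). As $N\to\infty$, the local objectives are continuous and decrease pointwise on a compact set, so their maxima converge to the maxima of the limits. This gives (7) for such factors too. ∎

*Proof of Corollary 4.2.* Close every edge, and use (C0) and (C1) before closure. At stage $t>u$, an edge $uv$ charges $u$ the amount $w_u^{uv}$ if $v<t$, $\rho_{ut}$ if $v=t$, and $0$ if $v>t$. The total is at most $\tau_u$.

The objective in (4) is that of $\Phi_{w^{uv}}(\theta_{uv})$ in (1), minus $(\rho_{uv}-w_u^{uv})I_b(x_u;x_v)$. Under the stated conditions, the former objective has a unique maximizer. It is positive, with $b(x_u|x_v)\propto\exp(\theta_{uv}/w_u^{uv})$. Its mutual information is positive because $J_{uv}>0$, so the maximum strictly decreases. ∎

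## C Dual Representation

*Proof of Theorem 4.3.* Write $G_\alpha=G_{\alpha,\alpha}$. By (1) and (4), $L(\delta)$ is the maximum, over separate distributions $q_i$ and $q_i^\alpha$, of
$$\sum_i\big[\langle\theta_i,q_i\rangle+w_iH(q_i)\big]+\sum_\alpha\Big[G_\alpha(q^\alpha)+\sum_{i\in\alpha}w_i^\alpha H(q_i^\alpha)\Big]+\sum_{\alpha}\sum_{i\in\alpha}\langle\delta_i^\alpha,q_i-q_i^\alpha\rangle.$$
This expression is affine in $\delta$. By Lemma A.2, it is continuous and concave on a compact convex set of distributions. The minimax theorem lets us minimize over $\delta$ first, which forces $q_i^\alpha=q_i$ and leaves $U(\rho)$. The inequality $\Phi_\tau\le L(\delta)$ is (8).

The clique weights of a split are admissible by (C0) and (C1).

For forest weights, fix a stage $t$ and orient each tree of the random forest toward a root. Make $t$ a root if $t\in A$. Otherwise make the merged node $B$ a root, if it exists. An edge $uv$ with $u,v<t$ charges $\Pr(u\to v)$ to $u$ and $\Pr(v\to u)$ to $v$. These sum to $\rho_{uv}$, so they satisfy (C2) with $\kappa=1$, or (C1) if $\rho_{uv}=0$. An edge $ut$ charges $\rho_{ut}=\Pr(u\to t)$, and all other edges charge nothing. A sum node has at most one outgoing edge and a max node is never charged, so (6) holds. ∎

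We record two consequences. Both need only valid charges satisfying (6) at stage $n+1$. In that case $F_\rho$, maximized over the clique beliefs, is a finite concave function of the node beliefs plus $\sum_iw_iH(b_i)$.

**Positivity.** If all $w_i>0$, every maximizer of $F_\rho$ has positive node beliefs. Otherwise, moving a fraction $s$ toward the uniform beliefs would gain order $s\log(1/s)$ and lose only $O(s)$.

**Zero-field Ising models.** Concavity and spin-flip symmetry make uniform node beliefs optimal. Maximizing over each edge belief gives
$$U(\rho)=\sum_i\tau_i\log2+\sum_e\rho_e\log\cosh(J_e/\rho_e),\tag{10}$$
where a term with $\rho_e=0$ is read as $J_e$.

## D Proof of Theorem 4.4

By [5], the forest weights form the polytope
$$P=\{\rho\ge0:\ \rho(E(T))\le|T|-1\text{ for all non-empty node sets }T\},$$
where $E(T)$ is the set of edges inside $T$. Call $T$ *tight* if equality holds. Since $T\mapsto\rho(E(T))$ is supermodular, a non-empty intersection of tight sets is tight.

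A *flow to $t$* is a family $c_{xy}\ge0$ with $c_{xy}+c_{yx}=\rho_{xy}$, $\sum_yc_{xy}\le1$ and $c_{ty}=0$. Orienting forests as in Supplement C shows that each point of $P$ has a flow to each node.

**Admissibility.** Let $e=uv$. If no tight set contains both $u$ and $v$, then $\rho+\varepsilon\mathbf 1_e\in P$ for small $\varepsilon$, and we are done. Otherwise let $T$ be the smallest such set. In a flow to $t\in T$, tightness forces every node of $T\setminus t$ to send exactly one unit within $T$.

We claim that for some $t\in\{u,v\}$, some flow $c$ to $t$ is positive in both directions on an edge $f\in E(T)$. Suppose not. In any flow to $u$ or $v$, the positive arcs within $T$ then have no directed cycle, since reversing a small amount around a cycle would produce such an edge.

- In a flow to $v$, acyclicity gives a node $x\in T\setminus v$ that sends its whole unit to $v$. Thus $\rho_{xv}=1$, and so $x\ne u$. The edges joining $v$ to $T$ have total weight at least $1+\rho_e>1$.
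- In a flow to $u$, acyclicity gives a node $y\in T\setminus u$ that receives nothing within $T$. The edges joining $y$ to $T$ have total weight exactly 1, so $T\setminus y$ is tight. Minimality forces $y=v$.

These two conclusions contradict each other, which proves the claim. Note that $t\notin f$, so $f\ne e$.

Every tight set containing $u$ and $v$ contains $f$. Hence $\rho+\varepsilon_0(\mathbf 1_e-\mathbf 1_f)\in P$ for some $\varepsilon_0>0$. Let $c'$ be a flow to $t$ for this point. Put $c^\eta=(1-\eta)c+\eta c'$ and $\rho'=\rho+\eta\varepsilon_0\mathbf 1_e$, and number the nodes so that $t=n$.

Before stage $n$, the edge $e$ charges nothing, so the charges for $\rho$ also serve for $\rho'$. At stages $n$ and $n+1$, let each edge $xy$ charge $c^\eta_{xy}$ to $x$. Then (6) holds, and the charges on edges other than $f$ are valid as in Supplement C. On $f$, at $\eta=0$, both charges lie in $(0,\rho_f)$ and sum to $\rho_f$. So (5) is strict for any $\kappa<1$, and such a $\kappa$ is allowed because $J_f$ is finite. The charge on $f$ therefore stays valid for small $\eta>0$.

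**Strictness.** We have $F_{\rho'}\le F_\rho$. If $U(\rho')=U(\rho)$, then some maximizer $b$ of $F_\rho$ has zero mutual information on $e$. Averaging flows to all $n$ nodes gives stage-$(n+1)$ charges for $\rho$ with $w_i\ge1/n$, so $b$ has positive node beliefs. Thus $b_e$ has the form (9). It is not a product, since $J_e>0$, and this is a contradiction. ∎

## E Proofs of Theorem 5.1 and Proposition 5.2

*Proof of Theorem 5.1.* Drop the index $\alpha$, and let $\mu_i$ be the marginals of $\mu$. With the given shifts, the objective in (4) equals
$$\rho\log Z-\rho\,\mathrm{KL}(b\|\mu)+\sum_i(\rho-w_i)\,\mathrm{KL}(b_i\|\mu_i).$$
Maximize it over $b$ with marginals $q$. The result is concave in $q$ by Lemma A.2. Each divergence becomes a smooth non-negative function of $q$ that vanishes at $(\mu_i)$. This point is therefore stationary, and hence optimal, with value $\rho\log Z$.

If $w$ is positive and (5) is strict, the charge stays valid when all $w_i$ are lowered slightly. For any $\delta$, the positivity argument of Supplement C then gives a positive maximizer $b$. Stationarity says that $\theta-\sum_i\delta_i-\rho\log b+\sum_i(\rho-w_i)\log b_i$ is constant. Taking $\lambda_i=\delta_i-(\rho-w_i)\log b_i$ gives $\mu=b$ and recovers $\delta$.

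For (b), the maximizers form a point $b\in\mathbb L$. The shifts cancel, so $L(\delta)=F_\rho(b)\le U(\rho)\le L(\delta)$. ∎

*Proof of Proposition 5.2.* Fix $t$ and drop it from the notation. For $t=n+1$, take $h\equiv1$. If $h$ vanishes on a whole class of variables connected by walks, reset it to 1 there. No variable of that class shares a clique with $t$, so the hypotheses are unaffected. Now all $M_i>0$.

Let $\alpha\not\ni t$ have $|S|\ge2$. Let $m_{\alpha i}$ be the part of $M_i$ that comes from walks whose last clique is $\alpha$, and let $\bar m_{\alpha i}=M_i-m_{\alpha i}$. Removing the last step of a walk gives
$$m_{\alpha i}=\kappa_\alpha\sum_{j\in S\setminus i}\bar m_{\alpha j}.$$
Set $c_i^\alpha=\rho_\alpha m_{\alpha i}/M_i$. The $i$th term of (5) is then $\bar m_{\alpha i}/\sum_{j\in S}\bar m_{\alpha j}$, so the charge is valid. All other cliques use (C0) or (C1).

Since $\rho_\alpha\le1$, the cliques not containing $t$ charge $i$ at most $1-h_i/M_i$ in total. By hypothesis, those containing $t$ charge at most $h_i/M_i$. This gives (6). ∎

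The construction at stage $n+1$ leaves all $w_i>0$. It also applies to the Bethe weights $\rho=\mathbf 1$, provided $\kappa_\alpha\ge\tanh J_\alpha$. In both cases the maximizing node beliefs are positive.

## F Proof of Theorem 5.3

**Weights.** Let $D=(r-1)(\Delta-1)$, and take a common $\kappa<1/D$. Let $h_i^t$ be 1 if $i$ shares a clique with $t$, and 0 otherwise. Since $g\ge3$, the shared clique is unique.

A walk of length $\ell\ge1$ between variables with $h^t=1$ has $\ell\ge g-2$. Indeed, either it contains a cycle, or it is a path that one or two cliques containing $t$ close into a cycle. At most $D^\ell$ walks of length $\ell$ end at a variable with $h^t=1$. By Proposition 5.2, the constant weight
$$\rho=\frac1{1+\varepsilon},\qquad\varepsilon=\frac{(D\kappa)^{g-2}}{1-D\kappa},$$
is admissible whenever $\tanh((1+\varepsilon)J)\le\kappa$.

For positive beliefs, write $1+\xi_\alpha=b_\alpha/\prod_{i\in\alpha}b_i$. Evaluating $F_{\mathbf 1}$ at a maximizer $b$ of $F_\rho$, and applying Lemma A.1, gives
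$$U(\rho)-U(\mathbf 1)\le\varepsilon\sum_\alpha\mathrm{KL}\Big(b_\alpha\Big\|\prod_{i\in\alpha} b_i\Big),\qquad|\log(1+\xi_\alpha)|\le4rJ/\rho.\tag{11}$$

It remains to compare the Bethe value $U(\mathbf 1)$ with $\Phi$. We use two standard tools, the loop series [3] and correlation decay [20], and include the details. At a positive maximizer of $F_{\mathbf 1}$, the Lagrange conditions give functions $\lambda_i^\alpha$ and constants $a_i$ with
$$\theta_\alpha=\log(1+\xi_\alpha)+\sum_{i\in\alpha}\lambda_i^\alpha,\qquad\theta_i=\log b_i-\sum_{\alpha\ni i}\lambda_i^\alpha+a_i.\tag{12}$$
Substitution shows that $U(\mathbf 1)=\sum_ia_i$ and
$$\exp\big(\Phi-U(\mathbf 1)\big)=\mathbb E\prod_\alpha(1+\xi_\alpha),\tag{13}$$
where the $x_i\sim b_i$ are independent. Note that $\mathbb E[\xi_\alpha|x_i]=0$.

**Part (a).** Take $C_r=100r^22^r$, which we have not optimized, and put $\zeta=C_r\Delta J/2\le1/2$. With $\kappa=2J$ we have $\varepsilon\le2(2r\Delta J)^{g-2}\le1$, so $\rho$ is admissible.

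Lemma A.1 gives $|\xi_\alpha|\le\exp(8rJ)-1\le10rJ$ at the maximizers of both $F_\rho$ and $F_{\mathbf 1}$. Each divergence in (11) is at most $\mathbb E\xi_\alpha^2$, and $|\mathcal F|\le n\Delta/2$. Therefore
$$U(\rho)-U(\mathbf 1)\le25n(2r\Delta J)^g\le n\zeta^g.$$

Now use the Bethe beliefs. For a set $X$ of variables, let $Z_X=\mathbb E\prod_{\alpha\subseteq X}(1+\xi_\alpha)>0$. For $v\in X$, expanding the product gives
$$Z_X=Z_{X\setminus v}+\sum_\Gamma z_\Gamma Z_{X\setminus\bigcup\Gamma},\qquad z_\Gamma=\mathbb E\prod_{\alpha\in\Gamma}\xi_\alpha,$$
where $\Gamma$ ranges over the connected sets of cliques inside $X$ that cover $v$. If $|\Gamma|<g$, then $\Gamma$ is a tree. One of its cliques then meets the others in at most one variable, so $z_\Gamma=0$.

There are at most $(5r\Delta)^m$ sets $\Gamma$ of size $m$. To see this, keep each clique independently with probability $\pi=1/(r\Delta+1)$. The component covering $v$ equals $\Gamma$ with probability at least $\pi^m(1-\pi)^{r\Delta m}\ge(5r\Delta)^{-m}$, and these events are disjoint.

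We show by induction on $|X|$ that $Z_X/Z_{X\setminus v}\ge1-2\zeta^g$, which is at least $1/2$. The induction hypothesis gives $Z_{X\setminus\bigcup\Gamma}\le2^{r|\Gamma|}Z_{X\setminus v}$. Hence
$$Z_X/Z_{X\setminus v}\ge1-\sum_{m\ge g}(5r\Delta\cdot10rJ\cdot2^r)^m=1-\sum_{m\ge g}\zeta^m\ge1-2\zeta^g.$$
By (13), $U(\mathbf 1)-\Phi\le4n\zeta^g$. The total error is at most $5n\zeta^g\le n(2\zeta)^g$.

**Part (b).** Fix $\kappa$ with $\tanh J<\kappa<1/D$, and let $\gamma=\sqrt{D\kappa}$. After moving single-variable terms to the nodes, we may assume $|\theta_e|\le4J$. For $g$ below any fixed constant, $\rho=0$ is admissible with error at most $4n\Delta J$, which suffices. For large $g$, the weight constructed above is admissible, and (11) gives $U(\rho)-U(\mathbf 1)=O(n\gamma^g)$.

Multiply the edge factors by $s\in[0,1]$. Both $\Phi$ and $U(\mathbf 1)$ are convex in $s$, and they agree at $s=0$. They have subgradients $\sum_e\langle\theta_e,p_e\rangle$ and $\sum_e\langle\theta_e,b_e\rangle$, where $p_e$ is the true marginal and $b$ maximizes $F_{\mathbf 1}$.

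The nodes within distance $R=\lfloor(g-3)/2\rfloor$ of $e$ induce a tree. On this tree, the distribution $\prod_i b_i\prod_f(1+\xi_f)$ has marginal $b_e$. By (12), it has the same conditionals as the model, given the nodes at depth $R$. So $p_e$ and $b_e$ are mixtures of the same family of conditional laws.

Birkhoff's theorem [2] states that a positive matrix with cross-ratios at most $\exp(4J)$ contracts the oscillation of the log-ratio of two positive vectors by a factor $\tanh J$. Under two boundary assignments, the messages leaving depth $R$ differ by at most $4J$ in this metric. Each further level multiplies this bound by at most $D\kappa$. The two conditional laws of $x_e$ thus differ by at most $8DJ(D\kappa)^{R-1}$, both in this metric and in total variation. Integrating over $s$ gives $|U(\mathbf 1)-\Phi|=O(n\gamma^g)$. ∎

## G Proof of Theorem 5.4

Here $\theta_e$ and $J_e=\Theta(\beta)$ refer to the scaled factors, and constants may depend on the model. Let $b$ maximize $F_{\mathbf 1}$.

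Lemma A.1 gives $\xi_e=O(\beta)$. By (12), each $\lambda_i^e$ has oscillation $O(\beta)$, so the $b_i$ stay bounded away from zero. Also by (12), $\log(1+\xi_e)$ has strength $J_e$, so $\max|\xi_e|=\Theta(\beta)$. Expanding (13) gives $\Phi=U(\mathbf 1)+O(\beta^g)$.

**Part (a).** For any forest weights,
$$U(\rho)\ge F_\rho(b)=U(\mathbf 1)+\sum_{uv}(1-\rho_{uv})I_b(x_u;x_v).$$
The coefficients are non-negative, and they sum to at least 1 around any cycle. Each mutual information is $\Omega(\beta^2)$ by Pinsker's inequality.

**Part (b).** Fix $e=uv$. On the copies of $x_u$ and $x_v$ in (3), let $P^0$ be the product distribution with marginals $b_u$ and $b_v$. Let
$$P^*=\frac{P^0}{z_e}\prod_{k,l}\big(1+\xi_e(x_u^k,x_v^l)\big),$$
with $z_e$ the normalizing constant. Expanding the product, and discarding subgraphs with a leaf, gives
$$\log z_e=\binom{d_u}2\binom{d_v}2s_e+O(\beta^5).$$
Here $s_e$, the contribution of a 4-cycle, is the sum of the fourth powers of the singular values of the matrix $\sqrt{b_u(x)}\,\xi_e(x,y)\sqrt{b_v(y)}$. Thus $s_e=\Theta(\beta^4)$.

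In the expansion of a single-copy marginal $P_j^*$, only subgraphs with no leaf other than $j$ survive. Every non-empty one contains a cycle, so $P_j^*=P_j^0+O(\beta^4)$. For small $\beta$,
$$P=P^*-P^0\sum_j\big(P_j^*/P_j^0-1\big)$$
is therefore a distribution with the same single-copy marginals as $P^0$, and $\mathrm{KL}(P\|P^*)=O(\beta^8)$.

Let $\phi_u^e$ and $\phi_v^e$ be the shares of the node factors assigned to $e$. Use $P$ in the Gibbs variational principle and substitute (12). The term of $e$ in (3) is then at least
$$\langle\theta_e,b_e\rangle-I_b(x_u;x_v)+\sum_{i\in e}\Big[\langle\phi_i^e,b_i\rangle+\frac{H(b_i)}{d_i}\Big]+\frac{\log z_e-\mathrm{KL}(P\|P^*)}{d_ud_v}.$$
Summing over edges shows that, uniformly in $\phi$, the bound (3) is at least
$$U(\mathbf 1)+\tfrac14\sum_{uv}(d_u-1)(d_v-1)s_{uv}-O(\beta^5).$$
An edge on a cycle contributes $\Omega(\beta^4)$. For $g\ge5$, this proves (b).

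**Part (c).** We may take uniform node beliefs, so that $U(\mathbf 1)=n\log2+\sum_e\log\cosh J_e$ and $s_e=\tanh^4J_e$. By (13),
$$\Phi=U(\mathbf 1)+\sum_{\text{cycles }C,\ |C|=g}\mathrm{sign}(C)\prod_{e\in C}J_e+O(\beta^{g+1}),\tag{14}$$
where $\mathrm{sign}(C)$ is the product of the signs of the couplings on $C$. The same formula with all signs positive gives $\Phi^+$.

In Proposition 5.2, take $h_u^t=J_{ut}$ for the earlier neighbors $u$ of $t$, and $h_u^t=0$ otherwise. Set $\rho_{ut}=h_u^t/M_u^t$. There is a constant $C_0$ such that, for small $\beta$, every choice of $\kappa_e\le2J_e$ gives $1\le1/\rho_e\le1+C_0\beta$. Choosing $\kappa_e=(1+C_0\beta)J_e$ therefore gives $\kappa_e\ge J_e/\rho_e\ge\tanh(J_e/\rho_e)$, and $\rho$ is admissible.

For $s\in[1,2]$, the derivative of $s^{-1}\log\cosh(sJ)$ in $s$ is $J^2/2+O(J^4)$. By (10),
$$U(\rho)-U(\mathbf 1)=\big(\tfrac12+O(\beta^2)\big)\sum_t\sum_{u<t}h_u^t\,(M_u^t-h_u^t).$$
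The double sum runs over walks of positive length between earlier neighbors of $t$. The shortest have length $g-2$. Each cycle of length $g$ accounts for exactly two of them, one in each direction, with $t$ its last node. Longer walks contribute $O(\beta^{g+1})$. Comparing with (14) gives $U(\rho)=\Phi^++O(\beta^{g+1})$.

For $g\ge5$, the last claim follows from (14) and the estimate in part (b). For $g=4$, let $N_{uv}\le(d_u-1)(d_v-1)$ be the number of 4-cycles through $uv$. The AM–GM inequality gives
$$\sum_{|C|=4}\prod_{e\in C}J_e\le\tfrac14\sum_eN_eJ_e^4.$$
By the estimate in part (b), the bound (3) exceeds $\Phi^+$ by $\Omega(\beta^4)$ unless $N_{uv}=(d_u-1)(d_v-1)$ on every edge. In that case every path with three edges closes into a 4-cycle. The graph then has diameter at most 2 and no induced cycle of length at least 5. Being triangle-free, it is bipartite, and hence complete bipartite. ∎
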